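# On the Trade-off Between Input and Model Robustness in Removal-Based Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Removal-based attributions explain a prediction by hiding features and filling in replacement values. Marginal replacements give attributions that are Lipschitz in the input, but that can be manipulated by editing the model away from the data. Conditional replacements are immune to such edits, but can be unstable in the input. We show that no model-independent rule for choosing replacements avoids both defects, and we determine the optimal trade-off up to constants.

Let $K$ be the input Lipschitz constant of the attributions and $R$ their sensitivity to off-manifold edits, both taken over 1-Lipschitz models. For Shapley, Banzhaf and leave-one-out attributions, we construct a distribution on $d$ features, in a box of unit diagonal, on which every rule with $R\le r\le c$ has $K\ge c\sqrt d/r$. For small $r$, the bound extends to every probabilistic value up to a factor $\log^2 d$. For Shapley and Banzhaf values, conditioning on a jittered copy of the observed features gives a matching guarantee on every distribution. For these values, $\sqrt d$ becomes $\sqrt{\min\{d,\log n\}}$ on $n$-point data and a constant on convex supports.

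## 1 Introduction

Many popular explanations of machine learning models measure how a prediction changes when features are withheld [2]. Since the model still needs a complete input, these methods must fill in the missing values. How they do so affects how easily the explanation can be disturbed.

The attack of Slack et al. [3] is a well-known example. It alters a model only at unrealistic inputs, yet changes the SHAP values at realistic ones. Lin, Covert and Lee [1] prove that conditional removal is immune to this attack. However, their guarantee against *input* perturbations is weaker for conditional removal than for marginal removal, and it can be infinite. They conclude that each of the two approaches has an advantage over the other.

Their evidence consists of upper bounds for three particular rules, and one could fill in features in many other ways. This leads to our question: *Is there a removal rule that is robust to both kinds of perturbation, and if not, what is the best possible compromise?*

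**Related work.** The closest work is [1], whose framework we use. Input stability was studied earlier in [5, 6]. Dependence on off-manifold model behavior is treated in [4, 7, 8, 9]. In particular, Taufiq et al. [8] describe a different trade-off, between off-manifold robustness and causal accuracy. Karakulev and Singh [10] prove a dimension-free bound on the Shapley operator, which removes the factor $\sqrt d$ from the Shapley guarantees in [1]. We use their bound, and we show that a factor $\sqrt d$ returns once both kinds of robustness are required. We know of no earlier lower bound on this trade-off that covers all removal rules.

In image restoration, Ohayon et al. [11] prove that realistic *deterministic* estimators have large Lipschitz constants, and randomization has been proposed as the remedy [12]. Our lower bounds apply to randomized rules.

Our optimal rule combines two known ideas: conditioning on a neighborhood of the observed values [13, 14], and gaining stability from noise [15, 16]. Related random constructions appear in Lipschitz extension [17]. Our hard distributions use secret sharing from linear codes [18, 19].

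**Contribution.** (1) We prove that every removal rule faces a trade-off of order $\sqrt d$, and that no probabilistic value improves it by more than $\log^2d$. (2) We give matching rules for Shapley, Banzhaf and leave-one-out attributions. (3) We determine the optimal trade-off for finite and for convex supports. (4) We show that the trade-off disappears if the replacements may depend on the model.

## 2 Background

### 2.1 Notation

There are $d\ge2$ features. For $S\subseteq[d]$ we write $\bar S=[d]\setminus S$ and $S+i=S\cup\{i\}$. Bold symbols are random, and $\|\cdot\|$ is the Euclidean norm.

The data distribution $p$ has compact support $\mathcal X$, contained in an axis-parallel box with diagonal at most $D$. As in [1], only inputs $x\in\mathcal X$ are explained. Models are Lipschitz functions $f:\mathbb R^d\to\mathbb R$, and $\|f\|_{\infty,\mathcal X}=\max_{\mathcal X}|f|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c>0$ is a sufficiently small absolute constant.

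### 2.2 Removal-based feature attributions

**Feature removal.** A *removal rule* $q$ assigns to each $S$ and each observed value $x_S$ a distribution $q_S(\cdot\mid x_S)$ on $\mathbb R^{\bar S}$ with finite first moment. It defines

$$f(x_S)=\mathbb E f(\mathbf z),\qquad \mathbf z_S=x_S,\quad \mathbf z_{\bar S}\sim q_S(\cdot\mid x_S).\tag{1}$$

We call $\mathbf z$ the *imputed point*. The rule may depend arbitrarily on $p$ and on the summary technique, but not on $f$. Examples include baseline, marginal and conditional removal, generative inpainting, and ManifoldShap [8].

**Summary technique.** We consider summaries with the boundedness property of [1], also called *probabilistic values*. Each feature $i$ has a distribution $\mu_i$ on the subsets of $[d]\setminus\{i\}$, and

$$\phi_i(f,x)=\sum_{S\not\ni i}\mu_i(S)\big(f(x_{S+i})-f(x_S)\big).\tag{2}$$

Equivalently, $\phi(f,x)=Av$, where $v_S=f(x_S)$ and $A\in\mathbb R^{d\times2^d}$ has columns $A_S$. The three standard choices are:

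- **Shapley:** $\mu_i(S)=\frac1d\binom{d-1}{|S|}^{-1}$.
- **Banzhaf:** $\mu_i(S)=2^{1-d}$.
- **Leave-one-out:** $\mu_i([d]\setminus\{i\})=1$.

A summary is *efficient* if $\sum_i(Av)_i=v_{[d]}-v_\emptyset$ for all $v$. The Shapley value is efficient, as is every other random-order value.

### 2.3 Problem formulation

**Definition 1.** Given $p$ and a summary, the *input sensitivity* and the *exposure* of a rule $q$ are

$$K(q)=\sup\left\{\frac{\|\phi(f,x)-\phi(f,x')\|}{\|x-x'\|}:\ \operatorname{Lip}(f)\le1,\ x\ne x'\in\mathcal X\right\},$$

$$R(q)=\sup\big\{\|\phi(f,x)\|:\ \operatorname{Lip}(f)\le1,\ f|_{\mathcal X}=0,\ x\in\mathcal X\big\}.$$

By linearity, $R$ is the largest change in attributions caused by a 1-Lipschitz edit that is invisible on the data. For Lipschitz models, $R=0$ is the strong implementation invariance of [1]. We study the frontier

$$K^*(r)=\sup_p\ \inf\{K(q):R(q)\le r\},$$

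where $d$, $D$ and the summary are fixed. Multiplying all features by a common factor leaves $K$ unchanged and multiplies $R$ by that factor.

## 3 Preliminary results

We first bound the effect of the summary. We then give rules that achieve a good compromise, and distributions on which no rule does better. All proofs are in the appendices.

### 3.1 Summary technique robustness

The first lemma is inequality (13) of [10], extended by the same argument to random $v$ and to the Banzhaf value.

**Lemma 1.** *For the **Shapley** or **Banzhaf** summary and any random vector $\mathbf v$,*
$$(\mathbb E\|A\mathbf v\|^2)^{1/2}\le\pi\max_S(\mathbb E\mathbf v_S^2)^{1/2}.$$
*In particular, $\|A\|_{\infty\to2}\le\pi$.*

The next lemma shows that exposure is exactly the correction needed in the on-manifold model perturbation bound of [1].

**Lemma 2.** *For every rule, every summary and every $x\in\mathcal X$,*
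$$\|\phi(f,x)-\phi(f',x)\|\le\|A\|_{\infty\to2}\,\|f-f'\|_{\infty,\mathcal X}+R\cdot\operatorname{Lip}(f-f').$$
*No smaller constant can replace $R$.*

### 3.2 Removal rules that stay near the data

**Definition 2.** The *jittered conditional* rule with radius $\rho$ has three steps.

1. Draw $\mathbf w$ uniformly from the open ball of radius $\rho$ around $x_S$.
2. Draw $\tilde{\mathbf x}$ from $p$ conditioned on $\|\tilde{\mathbf x}_S-\mathbf w\|<\rho$.
3. Fill in $\tilde{\mathbf x}_{\bar S}$.

The conditioning event has positive probability because $x\in\mathcal X$. For $S=\emptyset$ we draw $\tilde{\mathbf x}\sim p$. When the features are independent, the rule coincides with both marginal and conditional removal.

**Lemma 3.** *For every $p$, the jittered conditional rule has the following properties.*

1. *The law of $\tilde{\mathbf x}$ is $(\sqrt d/\rho)$-Lipschitz in $x_S$, in total variation distance.*
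2. *We always have $\|\tilde{\mathbf x}_S-x_S\|\le2\rho$.*
3. *If the input is drawn from $p$, then $\tilde{\mathbf x}\sim p$.*

The first property is the analogue of Assumption 3 in [1]. Here it holds by construction.

We need three further rules for special cases.

- **Noisy nearest neighbor** (finite $\mathcal X$). Add $\mathcal N(0,\sigma^2I)$ noise to $x_S$. Fill in from the point of $\mathcal X$ whose $S$-coordinates are nearest to the result, with fixed tie-breaking.
- **Projected baseline** (convex $\mathcal X$). Fix $x^\circ\in\mathcal X$. Fill in from the point $\tilde x\in\mathcal X$ minimizing $\|\tilde x_S-x_S\|^2+\kappa^2\|\tilde x_{\bar S}-x^\circ_{\bar S}\|^2$.
- **Random threshold** (one missing feature $i$). Draw $\boldsymbol\xi$ uniformly from $[0,\rho]$. Fill in the smallest value in the $i$th side of the box that puts the imputed point within distance $\boldsymbol\xi$ of $\mathcal X$.

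**Lemma 4.** *The following bounds hold.*

| Rule | Summary | Support | $K\le$ | $R\le$ |
|---|---|---|---|---|
| Marginal | Shapley, Banzhaf | any | $\pi$ | $\pi D$ |
| Jittered conditional | Shapley, Banzhaf | any | $\pi(1+D\sqrt d/\rho)$ | $2\pi\rho$ |
| Noisy nearest neighbor | Shapley, Banzhaf | at most $n$ points | $\pi(1+D/\sigma)$ | $2\pi\sigma\sqrt{2\ln n}$ |
| Projected baseline | Shapley, Banzhaf | convex | $\pi(1+1/\kappa)$ | $\pi\kappa D$ |
| Random threshold | Leave-one-out | any | $2\sqrt d+2D/\rho$ | $\rho\sqrt d$ |

### 3.3 Distributions that defeat every rule

Two varying features already force a trade-off.

**Example 1.** *Let $0<\eta\le1$, and let all features after the second be zero. Let $\mathcal X$ be the set $\{\pm(1,0),\pm(1,\eta)\}$ or its convex hull. For the **Shapley** or **Banzhaf** summary, every rule satisfies*
$$\tfrac12\le K\eta+6R/\eta.$$

Here the second feature is a faint hint about the first. A rule that follows the hint is unstable, and a rule that ignores it leaves the support.

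To gain a factor $\sqrt d$, we use $m\asymp d$ hints of size $\eta$. Ignoring a constant fraction of them then costs distance of order $\eta\sqrt m$. An error-correcting code ensures that changing even one of the hinted bits moves a data point by a constant distance.

**Definition 3.** A *scheme* with $m$ secret bits and length $\ell$ consists of a set $Y\subseteq[d]$ of size $\ell$, a set of words $\mathcal C\subseteq\{0,1\}^Y$, and a map $\chi:\mathcal C\to\{\pm1\}^m$. It must satisfy two conditions:

- If $\mathbf y$ is uniform on $\mathcal C$, the secret $\chi(\mathbf y)$ is uniform.
- Words with different secrets differ in at least $m$ places.

A set $S$ is *private* if $\mathbf y_{S\cap Y}$ is independent of $\chi(\mathbf y)$.

The *parity scheme* has $\mathcal C=\{0,1\}^d$, $m=1$ and $\chi(y)=(-1)^{\sum_iy_i}$. In it, every $S\ne[d]$ is private. Longer secrets come from random linear codes, as in [18, 19].

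**Lemma 5.** *Let $m,b$ be positive integers with $16mb\le d$. There is a scheme with $m$ secret bits and length $16mb$ with the following property. After a uniformly random relabeling of the features, each fixed $S$ with $|\bar S|\ge4d/b$ is private with probability at least $1/2$.*

Given a scheme, set $\beta=1/(14\sqrt\ell)$ and $\alpha=\beta\sqrt m$. Index the secret bits by a set $U\subseteq[d]$ of size $m$, and choose a nonempty set $F\subseteq[d]$. The sets $F,U,Y$ may overlap. Define

$$\mathcal X=\big\{\gamma a+4\beta y+\chi(y)\odot u:\ a\in\{0,\dots,N-1\}^F,\ y\in\mathcal C,\ u\in J^U\big\},\tag{3}$$

where $\odot$ is the entrywise product and vectors are padded with zeros. The parameters $N,\gamma,J$ are specified below.

The *hint* $u_j$ reveals the $j$th secret bit unless $u_j=0$. The *flags* $a_i$ cannot be guessed, so they let a model detect which features were removed. This prevents the positive and negative terms in (2) from canceling. We use coarse flags for medium and large feature sets, and fine flags for small ones.

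**Lemma 6 (coarse flags).** *Let $N=2$, $\gamma=8\alpha$ and $|F|=t\le\ell/m$. Let $J\subseteq[0,\beta]$ be compact with $0\in J$. Then $\mathcal X$ lies in a box of unit diagonal. For every summary, every rule and every nonzero $\eta\in J$,*
$$W\sqrt{\frac{mt}{\ell}}\le280\,K\eta+\frac{60\,R}{\eta\sqrt\ell},$$
*where*
$$W=\frac1t\sum_{i\in F}\sum_{S\not\ni i}\mu_i(S)\,\frac{|S\cap U|}{m}\,\mathbb I\big\{S\text{ is private and }F\setminus S=\{i\}\big\}.$$

**Lemma 7 (fine flags).** *Let $\ell\ge d/2$, $F=[d]$, $N=256d^2$, $\gamma=\beta/N$ and $J=[0,\gamma/(4d)]$. Then $\mathcal X$ lies in a box of unit diagonal. For every summary, every rule and every nonzero $\eta\in J$,*
$$\frac{W'}2-\frac1{16}\le\frac{K\eta}{\alpha}+\frac{8R\sqrt d}{\eta m},\qquad\text{where}\quad W'=\frac1m\sum_{j\in U}\mu_j\{S:S+j\text{ is private}\}.$$

## 4 The robustness trade-off: main results

The first theorem says that, for each summary, a single distribution defeats all rules at all small scales.

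**Theorem 1.** *For every probabilistic value and every $D>0$, there is a distribution $p$, in a box of diagonal $D$, with the following property. For all $0<r\le r_0$ and all removal rules $q$,*
$$R(q)\le r\quad\Longrightarrow\quad K(q)\ \gtrsim\ h(\mathrm{summary})\cdot\frac Dr,$$
*where*
$$\big(h(\mathrm{summary}),\,r_0\big)=\begin{cases}\big(\sqrt d,\ cD\big)&\text{for Banzhaf, leave-one-out, Shapley, or any efficient summary},\\[2pt]\big(\sqrt d/\log^2d,\ cD/d^3\big)&\text{for any other summary}.\end{cases}$$
*In particular, on this distribution $R(q)=0$ implies $K(q)=\infty$.*

The second theorem shows that this bound is tight, and describes how it depends on the support.

**Theorem 2.** *For the **Shapley** or **Banzhaf** summary and $0<r\le cD$,*
$$K^*(r)\asymp h(\mathrm{support})\cdot\frac Dr,$$
*where the factor depends on the class of supports over which the supremum is taken:*
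$$h(\mathrm{support})=\begin{cases}\sqrt d&\text{for arbitrary supports},\\ \sqrt{\min\{d,\log n\}}&\text{for supports with at most }n\text{ points, where }n\ge4,\\ 1&\text{for convex supports}.\end{cases}$$
*The first case also holds for **leave-one-out**.*

Jittered conditional Shapley values are therefore minimax optimal, up to a constant, among all combinations of a removal rule and an efficient probabilistic value. For small $r$, they are optimal up to $\log^2d$ among all probabilistic values. They also satisfy a guarantee that depends on $p$ itself, and not only on its support.

**Corollary 1.** *For the jittered conditional rule with the **Shapley** or **Banzhaf** summary,*
$$\big(\mathbb E_{\mathbf x\sim p}\|\phi(f,\mathbf x)-\phi(f',\mathbf x)\|^2\big)^{1/2}\le\pi\|f-f'\|_{L^2(p)}+2\pi\rho\operatorname{Lip}(f-f').$$

Finally, Theorem 1 needs the rule to be independent of the model. Without that requirement, McShane's extension formula [20] removes the trade-off.

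**Proposition 1.** *Fix $L$. For $L$-Lipschitz models $f$, define*
$$f(x_S)=\min_{\tilde x\in\mathcal X}\big\{f(\tilde x)+L\|\tilde x_S-x_S\|\big\}.$$
*This has the form (1), with $q$ depending on $f$. For $L$-Lipschitz $f,f'$ and $x,x'\in\mathcal X$, the resulting **Shapley** or **Banzhaf** attributions satisfy*
$$\|\phi(f,x)-\phi(f',x')\|\le\pi L\|x-x'\|+\pi\|f-f'\|_{\infty,\mathcal X}.$$

## 5 Discussion

The tension noted in [1] belongs to model-independent imputation in general, so a better generative model cannot remove it. The frontier is also abrupt. For Shapley values, marginal removal gives $K^*(\pi D)\le\pi$, whereas $K^*(cD)\gtrsim\sqrt d$. Reducing the worst-case exposure by a fixed constant factor thus already costs a factor $\sqrt d$ in input sensitivity.

For $r\le cD$, the choice of summary matters little. Leave-one-out and Banzhaf are the least and most robust semivalues by the spectral criterion of [1], yet their frontiers agree up to constants. The support matters more. Convexity removes the dimension factor, and on $n$-point data the factor is at most of order $\sqrt{\log n}$. Proposition 1 avoids the trade-off entirely, but gives up linearity in the model.

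Our analysis has several limitations. It is a worst-case analysis with unoptimized constants, and we have not measured the frontier on real data. We do not know whether the $\log^2d$ loss in Theorem 1 is necessary. We prove matching upper bounds only for the three standard summaries. The summary is fixed before the distribution is chosen, and summaries that are not probabilistic values, such as RISE, are not covered.

## A Proofs: summary technique robustness

**Proof of Lemma 1.** We follow [10]. Let $\mathbf S$ contain each feature independently with probability $\vartheta$, and set
$$G_i(\vartheta)=\mathbb E_{\mathbf S}\big[v_{\mathbf S+i}-v_{\mathbf S\setminus\{i\}}\big]=\frac{\mathbb E_{\mathbf S}\big[v_{\mathbf S}(\mathbb I\{i\in\mathbf S\}-\vartheta)\big]}{\vartheta(1-\vartheta)}.$$
The Banzhaf value is $G(1/2)$. By the beta integral, the Shapley value is $\int_0^1G(\vartheta)\,d\vartheta$.

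The centered indicators are orthogonal with variance $\vartheta(1-\vartheta)$. Bessel's inequality therefore gives $\|G(\vartheta)\|^2\le\mathbb E_{\mathbf S}v_{\mathbf S}^2/(\vartheta(1-\vartheta))$. Take expectations over $\mathbf v$. The Banzhaf bound follows with constant $2$. The Shapley bound follows from Minkowski's inequality and $\int_0^1(\vartheta(1-\vartheta))^{-1/2}d\vartheta=\pi$. ∎

**Proof of Lemma 2.** Put $g=f-f'$ and $\varepsilon=\|g\|_{\infty,\mathcal X}$. Let $g_1$ be $g$ clipped to $[-\varepsilon,\varepsilon]$, so that $\|\phi(g_1,x)\|\le\|A\|_{\infty\to2}\,\varepsilon$. The remainder $g-g_1$ vanishes on $\mathcal X$ and is a 1-Lipschitz function of $g$. Its attributions therefore have norm at most $R\operatorname{Lip}(g)$. The case $\varepsilon=0$ shows that $R$ is minimal. ∎

## B Proofs: removal rules that stay near the data

**Proof of Lemma 3.** The case $S=\emptyset$ is trivial. Let $k=|S|\ge1$, and let $V_k$ be the volume of the unit ball in $\mathbb R^k$.

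Translating a ball of radius $\rho$ by a distance $\delta$ uncovers volume at most $\delta\rho^{k-1}V_{k-1}$. So the law of $\mathbf w$ changes in total variation by at most $\delta V_{k-1}/(\rho V_k)$. By log-convexity of the gamma function,
$$\frac{V_{k-1}}{V_k}=\frac{\Gamma(k/2+1)}{\sqrt\pi\,\Gamma((k+1)/2)}\le\sqrt{\frac{k+1}{2\pi}}\le\sqrt d.$$
Since $\tilde{\mathbf x}$ depends on $x_S$ only through $\mathbf w$, property 1 follows. Property 2 is the triangle inequality.

If the input is drawn from $p$, its joint law with $\mathbf w$ is proportional to $\mathbb I\{\|x_S-w\|<\rho\}\,p(dx)\,dw$. Step 2 of the rule thus samples from the conditional law of the input given $\mathbf w$. This proves property 3. ∎

**Proof of Lemma 4.** Let $f$ be 1-Lipschitz, and let $x,x'\in\mathcal X$ be at distance $\delta$.

The first four rules fill in from a point $\tilde{\mathbf x}\in\mathcal X$. If $f$ vanishes on $\mathcal X$, then $|f(x_S)|\le\mathbb E\|\tilde{\mathbf x}_S-x_S\|$. Lemma 1 gives
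$$R\le\pi\sup_{x,S}\mathbb E\|\tilde{\mathbf x}_S-x_S\|.$$
The function $\tilde x\mapsto f(x_S,\tilde x_{\bar S})$ has oscillation at most $D$ on $\mathcal X$. If the law of $\tilde{\mathbf x}$ is $M$-Lipschitz in total variation, it follows that $|f(x_S)-f(x'_S)|\le(1+DM)\delta$. Hence $K\le\pi(1+DM)$. The first row now follows with $M=0$, and the second follows from Lemma 3.

*Noisy nearest neighbor.* Gaussian noise gives $M\le1/(\sigma\sqrt{2\pi})$. Write the noise as $\sigma\mathbf Z$, and put $\boldsymbol\Delta=\tilde{\mathbf x}_S-x_S$. Since $x$ is itself a candidate, $\|\boldsymbol\Delta-\sigma\mathbf Z\|\le\|\sigma\mathbf Z\|$. Equivalently, $\|\boldsymbol\Delta\|^2\le2\sigma\langle\mathbf Z,\boldsymbol\Delta\rangle$. Thus $\|\boldsymbol\Delta\|/(2\sigma)$ is bounded by the maximum of at most $n$ centered Gaussians of variance at most one, one of which is zero. This maximum has mean at most $\sqrt{2\ln n}$.

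*Projected baseline.* Comparing the minimizer with $x$ gives $\|\tilde x_S-x_S\|\le\kappa D$. After the $\bar S$-coordinates are multiplied by $\kappa$, the minimization is a Euclidean projection onto a convex set. Such projections are nonexpansive, so $\tilde x_{\bar S}$ is $(1/\kappa)$-Lipschitz in $x_S$. Now apply Lemma 1.

*Random threshold.* Imputed points lie within $\rho$ of $\mathcal X$, so $R\le\rho\sqrt d$. Fix $i$, let $D_i$ be the length of the $i$th side of the box, and let $T_x(\xi)$ be the value filled in at threshold $\xi\ge0$. This value exists because $x_i$ is feasible.

The function $T_x$ is nonincreasing, and $T_{x'}(\xi+\delta)\le T_x(\xi)$. The same holds with $x$ and $x'$ exchanged. Hence
$$|T_x(\xi)-T_{x'}(\xi)|\le\big[T_x(\xi)-T_x(\xi+\delta)\big]+\big[T_{x'}(\xi)-T_{x'}(\xi+\delta)\big].$$
Each bracket has integral at most $\delta D_i$ over $[0,\rho]$. Therefore $|\phi_i(f,x)-\phi_i(f,x')|\le2\delta+2\delta D_i/\rho$. The bound on $K$ follows from $\sum_iD_i^2\le D^2$. ∎

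## C Proofs: distributions that defeat every rule

**Proof of Example 1.** Let $f(z)$ be $z_1$ clipped to $[-1,1]$, and let $g(z)=(|2z_2/\eta-f(z)|-1)_+$. The function $g$ is $(3/\eta)$-Lipschitz and vanishes on $\mathcal X$.

For $\chi=\pm1$, put $x=\chi(1,\eta)$ and $x'=\chi(1,0)$. We have $g=1-\chi f$ when $z_2=\chi\eta$, and $g=0$ when $z_2=0$. Since $x$ and $x'$ differ only in feature 2,
$$\mathbb E_{\mathbf S\sim\mu_2}\big[1-\chi f(x_{\mathbf S+2})\big]=\phi_2(g,x)-\phi_2(g,x')\le6R/\eta,$$
$$\mathbb E_{\mathbf S\sim\mu_2}\big[\chi f(x_{\mathbf S+2})-\chi f(x'_{\mathbf S+2})\big]=\chi\big(\phi_2(f,x)-\phi_2(f,x')\big)\le K\eta.$$
Add these inequalities and average over $\chi$. If $1\in S$, then $1-\chi f(x'_{S+2})=0$. If $1\notin S$, then $x'_{S+2}$ does not depend on $\chi$, and the average is $1$. The second case has probability $1/2$. ∎

**Proof of Lemma 5.** Let $G=[G_1\ G_2]$ be a uniformly random matrix over $\mathbb F_2$ with $16m$ rows, where $G_1$ has $m$ columns and $G_2$ has $7m$. At most $(16e)^m<2^{5.5m}$ vectors in $\mathbb F_2^{16m}$ have weight at most $m$. Union bounds give two estimates:

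- Some $\omega\neq0$ has $G\omega$ of weight at most $m$ with probability at most $2^{8m+5.5m-16m}$.
- Some $\zeta\ne0$ of weight at most $m$ has $\zeta^\top G_2=0$ with probability at most $2^{5.5m-7m}$.

These sum to less than one. Fix $G$ for which neither event occurs.

Split $Y$ into $16m$ bins of size $b$. Let $\mathcal C$ consist of the words whose vector of bin parities equals $G\omega$ for some $\omega$. This $\omega$ is unique, and we set $\chi_j(y)=(-1)^{\omega_j}$ for $j\le m$. A uniform word is obtained by drawing $\omega$ uniformly and filling each bin uniformly subject to its parity. So the secret is uniform. Words with different secrets differ in more than $m$ bins.

A bin that is not contained in $S$ reveals only independent uniform bits. If at most $m$ bins are contained in $S$, the corresponding rows of $G_2$ are linearly independent. Their parities are then uniform given the secret, so $S$ is private.

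After relabeling, each bin lies in $S$ with probability at most $(|S|/d)^b\le e^{-4}$. By Markov's inequality, more than $m$ bins do so with probability at most $16e^{-4}<1/2$. ∎

### C.1 Setup shared by Lemmas 6 and 7

**Geometry.** The three terms of (3) lie in boxes with diagonals at most $8\beta\sqrt\ell$, $4\beta\sqrt\ell$ and $2\beta\sqrt\ell$. Their sum therefore lies in a box of unit diagonal.

Fix a nonzero $\eta\in J$, and compare one coordinate of two points in (3).

- With coarse flags, different $a_i$ give a gap of at least $8\alpha-6\beta\ge2\alpha$. Equal $a_i$ and different $y_i$ give a gap of at least $2\beta$.
- With fine flags, different $y_i$ give a gap of at least $3\beta-2\max J\ge2\beta$. Equal $y_i$ and different $a_i$ give a gap of at least $\gamma/2$.

In particular, a point of $\mathcal X$ determines its $(a,y,u)$. In both settings we obtain two facts.

**(P1)** Points with different secrets are at distance at least $2\beta\sqrt m=2\alpha$.

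**(P2)** If one point has $u_j=\eta$ and another has the opposite $j$th secret bit, their $j$th coordinates differ by at least $\eta$.

For (P2), the gaps above apply when the pairs $(a_j,y_j)$ differ. Otherwise the difference is $\eta+u'_j$, where $u'_j\ge0$ is the other point's hint.

**Test functions.** Put $\lambda=\eta\sqrt m\le\alpha$. For $x\in\mathcal X$ and $j\in U$, let $\mathcal X_j$ be the set of points of $\mathcal X$ whose $j$th secret bit agrees with that of $x$. Define
$$g(z)=\min\{1,\operatorname{dist}(z,\mathcal X)/\lambda\},\qquad e_j(z)=\min\{1,\operatorname{dist}(z,\mathcal X_j)/\alpha\}.$$
The function $e_j$ depends on $x$ only through $\chi_j$. By (P1), its two versions sum to at least $1$ at every $z$.

For every $z$ with $z_S=x_S$, we claim that
$$\sum_{j\in S\cap U:\ u_j=\eta}e_j(z)^2\le2m\,g(z)^2.\tag{4}$$
Let $z^*$ be a point of $\mathcal X$ nearest to $z$, at distance $\Delta$. The claim is trivial if $\Delta\ge\lambda$, so assume $\Delta<\lambda$. By (P2), at most $\Delta^2/\eta^2$ indices in the sum have $z^*\notin\mathcal X_j$. Every other index has $e_j(z)\le\Delta/\alpha$. The sum is therefore at most $\Delta^2/\eta^2+m\Delta^2/\alpha^2\le2m\Delta^2/\lambda^2$, which proves (4).

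**A random input.** Draw $\mathbf x$ by choosing $a$, $y$ and $u\in\{0,\eta\}^U$ independently and uniformly. Let $\mathbf x^{j,0}$ and $\mathbf x^{j,\eta}$ be $\mathbf x$ with $u_j$ set to $0$ and to $\eta$. These two points are at distance $\eta$. Test functions are always those associated with $\mathbf x$.

The observation $\mathbf x^{j,0}_S$ is a function of $a_{S\cap F}$, $y_{S\cap Y}$, $u$ and the secret bits other than $\chi_j$. This gives a third fact.

**(P3)** If $S$ is private, then $\chi_j$ and the flags outside $S$ are jointly uniform, and are independent of the point imputed from $\mathbf x_S^{j,0}$.

### C.2 Proof of Lemma 6

*Step 1: using the flags to prevent cancellation.* Fix $x\in\mathcal X$. For $i\in F$, let $E_i\subset\mathbb R$ be the set of $i$th coordinates of points that have the same flag $a_i$ as $x$. Define
$$\tau_i(z)=\min\{1,\operatorname{dist}(z_i,E_i)/\alpha\},\qquad\theta_i=\Big(\tau_i-\max_{l\in F\setminus\{i\}}\tau_l\Big)_+,$$
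where an empty maximum is zero. The two versions of $\tau_i$, for $a_i=0$ and $a_i=1$, sum to at least $1$.

Each $\theta_i$ is $(2/\alpha)$-Lipschitz, and at most one of them is nonzero at any point. So for $\epsilon\in\{\pm1\}^F$, the function $H_\epsilon=\sum_i\epsilon_i\theta_i$ is bounded by $1$ and is $(4/\alpha)$-Lipschitz. It follows that $H_\epsilon g$ is $(5/\lambda)$-Lipschitz and $H_\epsilon e_j$ is $(5/\alpha)$-Lipschitz.

For a bounded Lipschitz function $\psi$, put
$$\Lambda(\psi,x)=\frac1t\sum_{i\in F}\sum_{S\not\ni i}\mu_i(S)\,(\theta_i\psi)(x_S).$$
When feature $i$ is observed, $\theta_i$ vanishes at the imputed point. Averaging over uniform signs therefore gives
$$\mathbb E_\epsilon\sum_{i\in F}\epsilon_i\,\phi_i(H_\epsilon\psi,x)=\sum_{i\in F}\phi_i(\theta_i\psi,x)=-t\,\Lambda(\psi,x).$$

The model $H_\epsilon g$ vanishes on $\mathcal X$, and the model $H_\epsilon e_j$ is the same for $x^{j,0}$ and $x^{j,\eta}$. Cauchy–Schwarz and Definition 1 now give
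$$\Lambda(g,x)\le\frac{5R}{\eta\sqrt{mt}},\qquad\Lambda(e_j,x^{j,0})-\Lambda(e_j,x^{j,\eta})\le\frac{5K\eta}{\beta\sqrt{mt}}.\tag{5}$$
Terms with $j\notin S$ cancel in the second inequality. It therefore also holds for $\Lambda_j$, the sum defining $\Lambda$ restricted to $S\ni j$.

*Step 2: visible hints must be followed.* We have $\mathbb E\Lambda_j(e_j,\mathbf x^{j,\eta})=2\,\mathbb E[\mathbb I\{u_j=\eta\}\Lambda_j(e_j,\mathbf x)]$. By (4) and Cauchy–Schwarz, every imputed point satisfies
$$\frac1m\sum_{j\in S\cap U:\ u_j=\eta}e_j(z)\le\sqrt2\,g(z).$$
Multiply by $\theta_i(z)\ge0$, take expectations, and use (5):
$$\frac1m\sum_{j\in U}\mathbb E\Lambda_j(e_j,\mathbf x^{j,\eta})\le2\sqrt2\,\mathbb E\Lambda(g,\mathbf x)\le\frac{15R}{\eta\sqrt{mt}}.\tag{6}$$

*Step 3: bits with blank hints cannot be guessed.* Suppose that $S$ is private and $F\setminus S=\{i\}$. Then $\theta_i=\tau_i$ at the point imputed from $\mathbf x_S^{j,0}$. By (P3), the pair $(a_i,\chi_j)$ is uniform given that point. The mean of $\tau_ie_j$ over its four values is at least $1/4$. All other terms of $\Lambda_j$ are nonnegative, so
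$$\frac1m\sum_{j\in U}\mathbb E\Lambda_j(e_j,\mathbf x^{j,0})\ge\frac W4.\tag{7}$$

Combining (5), (6) and (7) gives $W\sqrt{mt}\le20K\eta/\beta+60R/\eta$. Divide by $\sqrt\ell$ and use $\beta\sqrt\ell=1/14$. ∎

### C.3 Proof of Lemma 7

*Step 1: the input perturbation.* For $S\ni j$ we have $A_{jS}=\mu_j(S\setminus\{j\})\ge0$. Since $e_j$ is $(1/\alpha)$-Lipschitz,
$$\sum_{S\ni j}A_{jS}\big[e_j(x_S^{j,0})-e_j(x_S^{j,\eta})\big]=\phi_j(e_j,x^{j,0})-\phi_j(e_j,x^{j,\eta})\le\frac{K\eta}\alpha.$$

Take expectations over $\mathbf x$ and average over $j\in U$. By (P3), the terms with $\mathbf x^{j,0}$ contribute at least $W'/2$. For the other terms, write $\mathbb Ee_j(\mathbf x_S^{j,\eta})=2\,\mathbb E[\mathbb I\{u_j=\eta\}e_j(\mathbf x_S)]$. Then apply Cauchy–Schwarz over $j$, followed by (4). The result is
$$\frac{W'}2\le\frac{K\eta}\alpha+\frac{2\sqrt2}{\sqrt m}\,Q,\qquad\text{where}\quad Q=\sum_S\|A_S\|\,\mathbb Eg(\mathbf x_S).\tag{8}$$

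*Step 2: the model perturbation.* Fix $\epsilon\in\{\pm1\}^d$, and let $\sigma_T=\operatorname{sign}\langle\epsilon,A_T\rangle$. For $x\in\mathcal X$, define
$$\tau_i(z)=\min\{1,2|z_i-x_i|/\gamma\},\qquad H_\epsilon=\sum_{T\subseteq[d]}\sigma_T\prod_{i\in T}(1-\tau_i)\prod_{i\notin T}\tau_i.$$
Then $|H_\epsilon|\le1$, and its partial derivative in each $\tau_i$ is at most $2$ in absolute value. So $\operatorname{Lip}(H_\epsilon)\le4\sqrt d/\gamma\le1/\lambda$, where we used $\eta\le\gamma/(4d)$.

The model $H_\epsilon g$ is thus $(2/\lambda)$-Lipschitz and vanishes on $\mathcal X$. Therefore
$$\sum_S\langle\epsilon,A_S\rangle\,(H_\epsilon g)(x_S)=\langle\epsilon,\phi(H_\epsilon g,x)\rangle\le\frac{2R\sqrt d}\lambda.$$

Let $\mathbf z$ be imputed from $\mathbf x_S$. For $i\in S$ we have $\tau_i(\mathbf z)=0$. For $i\notin S$, the flag $a_i$ is uniform given $(\mathbf z,y,u)$, and at most one of its $N$ values makes $\tau_i(\mathbf z)<1$. So $H_\epsilon(\mathbf z)=\sigma_S$ except with probability at most $d/N$. Since $\sum_{i,S}|A_{iS}|=2d$, we obtain
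$$\sum_S|\langle\epsilon,A_S\rangle|\,\mathbb Eg(\mathbf x_S)\le\frac{2R\sqrt d}\lambda+\frac{4d^2}N=\frac{2R\sqrt d}\lambda+\frac1{64}.$$

Khinchin's inequality [21] states that $\mathbb E_\epsilon|\langle\epsilon,v\rangle|\ge\|v\|/\sqrt2$ for independent uniform signs. Averaging over $\epsilon$ therefore gives $Q\le\sqrt2\,(2R\sqrt d/\lambda+1/64)$. Substituting this into (8) proves the lemma. ∎

## D Proofs: main results

**Proof of Theorem 1.** By scaling, take $D=1$. Every nonempty compact set is the support of a distribution, so it suffices to construct $\mathcal X$.

Draw $\mathbf i$ uniformly from $[d]$, draw $\mathbf S\sim\mu_{\mathbf i}$, and let $\mathbf k=d-|\mathbf S|$ be the number of missing features. For $s\in[1/2,d]$, define
$$w_s=\Pr\big(s\le\mathbf k\le\min\{3s,3d/4\}\big).$$

*Step 1: a bound at one scale.* Fix $s$ with $w_s>0$. Put $t=\lceil d/(6s)\rceil$ and $b=\lceil4d/s\rceil\le5d/s$.

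- If $16b\le d$, take the scheme of Lemma 5 with any integer $1\le m\le d/(16b)$. Then $mt/\ell=t/(16b)$.
- Otherwise $s<80$, and we take the parity scheme. Then $mt/\ell=t/d$.

In both cases $1/480\le mt/\ell\le1$.

Independently and uniformly, choose $F$ of size $t$, $U$ of size $m$, and a relabeling of the scheme. The quantity $W$ of Lemma 6 has mean
$$\mathbb EW=\frac1d\sum_i\sum_{S\not\ni i}\mu_i(S)\cdot\frac{|S|}d\cdot\Pr(S\text{ is private})\cdot\Pr\big(F\setminus S=\{i\}\mid i\in F\big).$$
Suppose that $k=|\bar S|$ lies in the window defining $w_s$. Then $|S|/d\ge1/4$, and $S$ is private with probability at least $1/2$. The last probability is at least $1-(t-1)(k-1)/(d-1)\ge1/2$. Hence some choice has $W\ge w_s/16$, and we fix it.

Lemma 6 now gives $w_s\le C\big(K\eta+R/(\eta\sqrt\ell)\big)$ for an absolute constant $C$ and all nonzero $\eta\in J$. Suppose that $R\le r\le w_s/(28C)$, and set $\eta=2Cr/(w_s\sqrt\ell)$. This value is at most $\beta$. Provided that it lies in $J$, we obtain
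$$K\ge\frac{w_s^2\sqrt\ell}{4C^2r}.\tag{9}$$

For the present theorem, take $J=[0,\beta]$, so that $\mathcal X$ does not depend on $r$. Also take $m$ as large as possible, so that $\ell\ge d/2$.

*Step 2: the named summaries.*

- For leave-one-out, $w_1=1$.
- For an efficient summary, apply efficiency to $v_S=\mathbb I\{|S|>l\}$ with $0\le l<d$. This gives $\sum_i\mu_i\{|S|=l\}=1$, so $\mathbf k$ is uniform on $[d]$. Hence $w_{d/4}\ge\lfloor d/2\rfloor/d\ge1/3$.
- For Banzhaf, $\mathbf k-1\sim\mathrm{Bin}(d-1,1/2)$. Here $w_{d/4}$ is positive for each $d\ge2$ and tends to $1$, so $w_{d/4}\gtrsim1$.

In each case, (9) gives $K\gtrsim\sqrt d/r$ for $r\le c$.

*Step 3: an arbitrary summary.* Suppose first that $\Pr(\mathbf k\le3d/4)\ge1/2$. Then some $s\in\{1,3,9,\dots\}$ has $w_s\gtrsim1/\log d$, and (9) proves the claim.

Otherwise $\Pr(\mathbf k>3d/4)\ge1/2$. On this event, $\mathbf S+\mathbf i$ misses more than $3d/4-1\ge d/4$ features. If $d\ge256$, use Lemma 5 with $b=16$ and $m=\lfloor d/256\rfloor$. If $d<256$, use the parity scheme. In both cases $\ell\ge d/2$, $m\ge d/512$ and $\alpha\ge1/224$.

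A uniform choice of $U$ and an independent relabeling give $\mathbb EW'\ge1/4$. Fix a choice with $W'\ge1/4$. Lemma 7 then gives, for an absolute constant $C'$,
$$1\le C'\Big(K\eta+\frac R{\eta\sqrt d}\Big)\qquad\text{for all }0<\eta\le\frac\gamma{4d}.$$
Since $\gamma/(4d)\asymp d^{-7/2}$, the choice $\eta=2C'r/\sqrt d$ is allowed when $r\le c/d^3$. It yields $K\gtrsim\sqrt d/r$.

The final assertion follows by letting $r\to0$. ∎

**Proof of Theorem 2.** For the upper bounds, choose the parameter of each rule in Lemma 4 so that its exposure bound equals $r$. For finite supports, use the better of the jittered conditional and noisy nearest neighbor rules.

The lower bound for arbitrary supports is Theorem 1.

The sets in Example 1 lie in a box of diagonal $3$. Taking $\eta=24r$, for $r\le1/24$, shows that $R\le r$ implies $K\ge1/(96r)$. After rescaling, this proves the lower bound for convex supports. It also proves the bound for $n$-point supports when $\min\{d,\log_2n\}<258$.

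In the remaining case, apply Step 1 of the previous proof with $s=d/4$, so that $t=1$ and $b=16$. Take $m=\lfloor\min\{d,\log_2n\}/258\rfloor$ and $J=\{0,\eta\}$, where $\eta$ is the value used for (9). Then $\ell=256m$ and
$$|\mathcal X|\le2\cdot2^{256m}\cdot2^m\le n.$$
Since $w_{d/4}\gtrsim1$, inequality (9) gives $K\gtrsim\sqrt{\min\{d,\log n\}}/r$. Rescaling completes the proof. ∎

**Proof of Corollary 1.** Put $g=f-f'$. By property 2 of Lemma 3,
$$|g(\mathbf x_S)|\le\mathbb E\big[|g(\tilde{\mathbf x})|\ \big|\ \mathbf x\big]+2\rho\operatorname{Lip}(g).$$
By Jensen's inequality and property 3, the first term has $L^2$ norm at most $\|g\|_{L^2(p)}$. Apply Lemma 1 with $\mathbf v_S=g(\mathbf x_S)$. ∎

**Proof of Proposition 1.** Since $f$ is $L$-Lipschitz, $f(\tilde x)+L\|\tilde x_S-x_S\|\ge f(x_S,\tilde x_{\bar S})$. Taking $\tilde x=x$ shows that $f(x_S)\le f(x)$. Hence $f(x_S)$ lies between the minimum and the maximum of $f(x_S,\tilde x_{\bar S})$ over $\tilde x\in\mathcal X$. It therefore has the form (1), with $q$ a mixture of a minimizer and a maximizer.

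As a minimum of $L$-Lipschitz functions, $f(x_S)$ is $L$-Lipschitz in $x_S$. Replacing $f$ by $f'$ changes it by at most $\|f-f'\|_{\infty,\mathcal X}$. Lemma 1 completes the proof. ∎
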